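# Compressing Subspaces Below Their Own Dimension: A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection approximately preserves the canonical angles among $L$ subspaces of dimension $d$ in ambient dimension $O(\max\{d,\log L\})$. We ask whether a nonlinear map can go below $d$ by replacing the subspaces with smaller ones. The map must retain a fraction $\alpha$ of the mean squared sine of the canonical angles of every pair, up to a small fixed relative error. We prove that the answer changes abruptly at $\alpha=1/2$. For $\alpha\le 1/2$, ambient dimension $O(\log L)$ suffices for every $d$, and this order is optimal. For every $\alpha>1/2$, some family of at most $d^4$ subspaces requires dimension $\Omega(d)$, and no computable function of $L$ alone bounds the required dimension.

## 1 Introduction

Under the Union of Subspaces model, a data set is summarized by finitely many subspaces. The difficulty of learning from it depends on their relative positions, which are described by canonical angles. Jiao, Li and Gu (2019) proved that random projection to dimension $O(\varepsilon^{-2}\max\{d,\log L\})$ preserves every canonical angle among $L$ subspaces of dimension $d$ up to a factor $1\pm\varepsilon$. They regard the term $d$ as unavoidable, because each subspace has to fit into the target space.

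That argument assumes that each subspace keeps its dimension. When the subspaces themselves are the objects being compared, nothing forces this. Can they be replaced by much smaller subspaces whose canonical angles are, on average, about as large?

### 1.1 Separation of Subspaces

Smaller subspaces have fewer canonical angles, so we compare the mean of their squared sines, which we call the *separation*. It equals one minus the square of the normalized affinity used in subspace clustering (Soltanolkotabi et al., 2014).

We let a compression multiply all separations by a common factor $\alpha$. If $\alpha$ is tiny, the images can lie in a nearly flat piece of a Grassmannian, and the problem becomes Euclidean. The question is how much separation can be retained.

### 1.2 Contributions

We show that exactly one half can be retained at a cost independent of $d$. For $\alpha\le1/2$, we give a data-independent map into ambient dimension $O(\log L)$. For $\alpha>1/2$, we show that no map can reduce the subspace dimension by more than a constant factor in the worst case. We determine the optimal order of the subspace dimension on both sides of the threshold whenever $L\ge d^4$. As an application, we show that above the threshold there is not even a computable bound in terms of $L$.

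### 1.3 Organization and Notations

Section 2 gives definitions and Section 3 states the results. Section 4 constructs the compression, Section 5 proves the threshold theorem, and Section 6 treats computability. Section 7 concludes, and two lemmas are proved in the appendices.

We identify a subspace with its orthogonal projection matrix. We write $\|\cdot\|_F$ for the Frobenius norm, $\{A,B\}=AB+BA$, and $[A,B]=AB-BA$. Logarithms are natural. In the proofs, the positive constants $c,c_1,c_2$ and those in $O(\cdot)$ are universal unless stated otherwise.

## 2 Preliminary

Let $U,U'$ be orthonormal bases of two $d$-dimensional subspaces $P,P'$. The cosines of their canonical angles $\theta_1,\dots,\theta_d$ are the singular values of $U^{\rm T}U'$.

**Definition 1.** The *separation* of $P$ and $P'$ is
$$
\Delta(P,P')=\frac1d\sum_{k=1}^d\sin^2\theta_k=1-\frac{\operatorname{tr}(PP')}{d}=\frac{\|P-P'\|_F^2}{2d}.
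$$

Thus $\sqrt{d\Delta}$ is the projection Frobenius-norm distance, also called the chordal distance.

**Definition 2.** Let $\alpha\in(0,1]$ and $\varepsilon\in(0,1/2)$. An *$(\alpha,\varepsilon)$-compression* of a family of $d$-dimensional subspaces of $\mathbb R^N$ is any map $Q$ from the family to the $m$-dimensional subspaces of $\mathbb R^n$ such that all pairs satisfy
$$
(1-\varepsilon)\,\alpha\,\Delta(P,P')\le\Delta\big(Q(P),Q(P')\big)\le(1+\varepsilon)\,\alpha\,\Delta(P,P').
$$
Let $m^*(d,L)$ be the least integer such that every family with at most $L$ members, in any $\mathbb R^N$, has such a compression with $m\le m^*(d,L)$. Define $n^*(d,L)$ in the same way for $n$.

Clearly $m^*\le n^*$. The baseline is the following result.

**Lemma 1** (Jiao, Li and Gu, 2019, Lemma 4). For $n>c_1\varepsilon^{-2}\max\{d,\log L\}$, a Gaussian projection to $\mathbb R^n$ preserves the sines of all canonical angles among $L$ given $d$-dimensional subspaces up to a factor $1\pm\varepsilon$, with probability at least $1-e^{-c_2\varepsilon^2n}$.

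## 3 The Threshold for Subspace Compression

### 3.1 Main Result

**Theorem 1.** For every $\alpha\in(0,1]$ there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, $d\ge2$ and $L\ge d^4$,
$$
m^*(d,L)=\begin{cases}\Theta(\min\{d,\log L\}),&\alpha\le1/2,\\[2pt] \Theta(d),&\alpha>1/2.\end{cases}
$$
If also $d\ge\log L$, the same formula holds for $n^*(d,L)$. The constants in the lower bounds depend only on $\alpha$, and those in the upper bounds only on $\alpha$ and $\varepsilon$.

*Proof.* See Section 5. ∎

For $L=d^4$, the optimal ambient dimension therefore jumps from order $\log d$ to order $d$ as $\alpha$ passes $1/2$. The next two theorems describe what happens when $d$ is unrestricted.

**Theorem 2.** Let $\alpha\le1/2$, $\varepsilon\in(0,1/2)$ and $L\ge2$. Then $n^*(d,L)\le 2^{c/\varepsilon}\log L$ for every $d$.

*Proof.* See Section 4. ∎

**Theorem 3.** For every $\alpha>1/2$ and all sufficiently small $\varepsilon>0$, no computable function $f$ satisfies $m^*(d,L)\le f(L)$ for all $d$ and $L$.

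*Proof.* See Section 6. ∎

*Remark 1.* The lower bounds use only the additive condition
$$
\big|\Delta(Q(P),Q(P'))-\alpha\Delta(P,P')\big|\le\varepsilon. \tag{1}
$$
With $\alpha=1$, they apply to any scheme that approximately preserves the empirical distribution of the canonical angles of each pair.

*Remark 2.* The number $\varepsilon_0$ must depend on $\alpha$. Take unit vectors with squared distances $\alpha\Delta$, as in Step I below with $\alpha/4$ in place of $\alpha$. The lines they span have separations $\alpha\Delta(1-\alpha\Delta/4)$. Hence $m^*=1$ when $\alpha\le4\varepsilon$.

### 3.2 Related Works

The results of Li et al. (2018), Xv et al. (2019) and Jiao, Li and Gu (2019) concern linear maps with $m=d$. For Euclidean point sets, nonlinear maps do not improve the order of the Johnson–Lindenstrauss bound (Larsen and Nelson, 2017). Harrow et al. (2010) prove limits on dimension reduction for mixed states, but for maps that are quantum channels. Wigner-type theorems (Gehér, 2017; Plevnik, 2025) describe exact preservers on a whole Grassmannian. Our maps are approximate, defined on finite families, and otherwise arbitrary.

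Several of our tools come from quantum information. Representing unit vectors by anticommuting matrices is due to Tsirelson (1987). It was combined with random projection by Cleve et al. (2004); see also Regev and Vidick (2019, Lemma 19). Used directly, this combination gives dimension $L^{O(1/\varepsilon^2)}$. Section 4 adapts it to obtain logarithmic dimension with relative error at all scales.

The closest lower bound in method is that of Regev and Vidick (2019), who deduce anticommutation from nuclear-norm distances known to inverse-polynomial accuracy. Certifying dimension through Pauli relations is a standard idea in self-testing (Natarajan and Vidick, 2017). For $\alpha$ sufficiently close to $1$, Theorem 3 is in essence a consequence of $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020), in the form proved by Culf and Mastel (2025). The new point is that these obstructions persist for every $\alpha>1/2$ and disappear at $1/2$.

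Lemma 5 combines two known ideas. Conditioning on a Gaussian observation reduces covariance (Eldan, 2020; El Alaoui and Montanari, 2022), and small covariance suppresses crossing moments of random matrices (Bandeira et al., 2023).

## 4 Clifford Compression: A Scheme for $\alpha\le 1/2$

### 4.1 Description of the Scheme

For $k\ge1$ there are traceless real symmetric matrices $\Gamma_0,\dots,\Gamma_k$ of order $2^k$ that square to $I$ and anticommute pairwise. To build them, start from the $1\times1$ matrix $(1)$. At each step replace every $\Gamma_j$ by $\operatorname{diag}(\Gamma_j,-\Gamma_j)$ and adjoin $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. The matrix $\Gamma(z)=\sum_jz_j\Gamma_j$ then satisfies $\Gamma(z)^2=\|z\|^2I$.

We also use the inverse stereographic projection $\phi(y)=(2y,\|y\|^2-1)/(1+\|y\|^2)$. It maps $\mathbb R^k$ into the unit sphere of $\mathbb R^{k+1}$ and satisfies
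$$
\|\phi(y)-\phi(y')\|^2=h(\|y\|^2)\,h(\|y'\|^2)\,\|y-y'\|^2,\qquad h(s)=\frac2{1+s}. \tag{2}
$$

> **Algorithm 1: Clifford compression**
>
> Draw $k\times(N^2+1)$ matrices $G_1,\dots,G_J$ with independent $\mathcal N(0,1/k)$ entries. For each input subspace $P$:
>
> **Step I.** Form the unit vector $x_P=\big(\sqrt{2\alpha/d}\,\operatorname{vec}P,\ \sqrt{1-2\alpha}\big)$.
>
> **Step II.** Compute $z_{P,t}=\phi(G_tx_P)$ for $t=1,\dots,J$.
>
> **Step III.** Output $Q(P)=\bigoplus_{t=1}^J\frac12\big(I+\Gamma(z_{P,t})\big)$.

The output is a projection of rank $m=n/2$ in dimension $n=J2^k$.

### 4.2 Proof of Theorem 2

Fix $P\ne P'$. We have $\|x_P-x_{P'}\|^2=4\alpha\Delta(P,P')$, so (2) gives
$$
\Delta(Q(P),Q(P'))=\frac1{4J}\sum_t\|z_{P,t}-z_{P',t}\|^2=\alpha\Delta(P,P')\cdot\frac1J\sum_tW_t .
$$
Here the $W_t$ are independent copies of $W=\xi\,h(a)h(b)$. The variables $\xi,a,b$ may be dependent, but each has law $\chi^2_k/k$, with mean $1$ and variance $2/k$.

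For $s\ge0$ we have $0\le h(s)\le2$, $|h(s)-1|\le|s-1|$, and
$$
h(s)-1=\frac{1-s}2+\frac{(1-s)^2}{2(1+s)}.
$$
Hence $|\mathbb Eh(a)-1|\le1/k$. By Cauchy–Schwarz,
$$
|\mathbb E\,h(a)h(b)-1|\le 4/k,\qquad \big|\mathbb E\,(\xi-1)(h(a)h(b)-1)\big|\le6/k .
$$
Thus $|\mathbb EW-1|\le10/k\le\varepsilon/2$ for $k=\lceil20/\varepsilon\rceil$.

Since $0\le W\le4\xi$, the sub-exponential norm of $W$ is bounded by a universal constant. By Bernstein's inequality, the average of the $W_t$ is within $\varepsilon/2$ of $\mathbb EW$ except with probability $2e^{-c\varepsilon^2J}$. A union bound over pairs, with $J=O(\varepsilon^{-2}\log L)$, proves the theorem. ∎

## 5 The Proof of Theorem 1

Let $Q$ satisfy (1), with values of rank $m$. Put
$$
\tau(T)=\operatorname{tr}(T)/m,\qquad\|T\|_\tau=\|T\|_F/\sqrt m,\qquad\eta=\sqrt\varepsilon .
$$
Write $T\approx T'$ if $\|T-T'\|_\tau=O(\eta)$. This relation survives multiplication by a matrix of spectral norm $O(1)$. It also gives $\tau(TS)=\tau(T'S)+O(\eta)$ whenever $\|S\|_\tau=O(1)$. Convex combinations of the $Q(P)$ have both norms at most $1$, so these rules apply to bounded sums and products of them.

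### 5.1 From Separations to Anticommutation

**Lemma 2.** If $\sum_ic_i=0$, then
$$
\Big|\,\Big\|\sum_ic_iQ(P_i)\Big\|_\tau^2-\frac\alpha d\Big\|\sum_ic_iP_i\Big\|_F^2\,\Big|\le\varepsilon\Big(\sum_i|c_i|\Big)^2 .
$$

*Proof.* The two terms equal $-\sum_{i,j}c_ic_j\Delta(Q(P_i),Q(P_j))$ and $-\alpha\sum_{i,j}c_ic_j\Delta(P_i,P_j)$. Apply (1). ∎

In particular, an affine relation among the $P_i$ with $\sum|c_i|=O(1)$ passes to the $Q(P_i)$ up to $O(\eta)$.

Let $d$ be even. A *frame* is a set of mutually orthogonal rank-$d$ projections. To *refine* a frame, split each member into two orthogonal halves of rank $d/2$, and take all sums of two distinct halves. A refinement of a $k$-member frame contains the frame and has at most $2k^2$ members.

**Lemma 3.** Suppose the family contains a refinement of a frame, and $P_1,\dots,P_4$ are distinct members of that frame. Then
$$
\{Q(P_1)-Q(P_2),\,Q(P_3)-Q(P_4)\}\approx0 .
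$$

*Proof.* For distinct halves $H,H'$, put $D(H,H')=Q(H+K)-Q(H'+K)$, where $K$ is any third half. By Lemma 2, changing $K$ changes this matrix by $O(\eta)$.

Let $H,H',K,K'$ be distinct halves, and set $U=D(H,H')$ and $V=D(K,K')$. Lemma 2 gives
$$
\begin{aligned}
U+V&\approx Q(H+K)-Q(H'+K'),\\
U-V&\approx Q(H+K')-Q(H'+K),\\
Q(H+K)+Q(H'+K')&\approx Q(H+K')+Q(H'+K).
\end{aligned}
$$
Any two projections satisfy $(R-R')^2=2(R+R')-(R+R')^2$. The third relation therefore yields $(U+V)^2\approx(U-V)^2$, that is, $\{U,V\}\approx0$.

Now write $P_i=H_i+H_i'$. Then $Q(P_1)-Q(P_2)\approx D(H_1,H_2)+D(H_1',H_2')$, and likewise for $P_3,P_4$. Expanding the anticommutator proves the claim. ∎

### 5.2 A Lower Bound on the Third Moment

Fix a frame of *reference* subspaces $Z_1,\dots,Z_q$ with $q\ge\varepsilon^{-4}$. Call a frame *anchored* if it contains all references and the family contains a refinement of it. Define
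$$
M=\frac1q\sum_iQ(Z_i),\qquad C=M-M^2,\qquad A_P=Q(P)-M,\qquad B_P=A_P^2-C .
$$
Then $0\preceq M\preceq I$, $\tau(M)=1$, $A_P^2\preceq I$ and $\|A_P\|_\tau^2\le2$. Since every $Q(P)$ is a projection, we have the exact identities
$$
C=\frac1q\sum_iA_{Z_i}^2,\qquad B_P=A_P-MA_P-A_PM. \tag{3}
$$

The threshold comes from the next lemma.

**Lemma 4.** Distinct members $P,P'$ of an anchored frame satisfy
$$
\{A_P,A_{P'}\}\approx0,\quad[A_P,C]\approx0,\quad\tau(A_PA_{P'}^2)=O(\eta),\quad\tau(A_PC)=O(\eta), \tag{4}
$$
and
$$
\tau(A_P^3)\ge\max\big\{\alpha(2\alpha-1),\ \alpha-2\|C\|_\tau\big\}-O(\eta). \tag{5}
$$

*Proof.* Write $A=A_P$ and $A'=A_{P'}$. Apply Lemma 3 to $(P,Z_i,P',Z_j)$ and average over $i,j$. The four members are distinct except for a fraction $O(1/q)$ of the pairs, so $\{A,A'\}\approx0$. Consequently
$$
[A,A'^2]=[\{A,A'\},A']\approx0,\qquad\tau(AA'^2)=\tfrac12\tau(\{A,A'\}A')=O(\eta).
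$$
Averaging these with $P'$ ranging over the references, and using (3), proves (4).

Put $R=Q(P)$. By (1), both $u=\tau(RM)$ and $\tau(M^2)$ equal $1-\alpha+O(\varepsilon)$. Thus $\tau(AM)=O(\varepsilon)$, and $\tau(AM^2)=\tau(AM)-\tau(AC)=O(\eta)$. Expanding the cube gives
$$
\tau(A^3)=\tau\big(R(I-3M+2M^2)\big)+\tau(AM^2).
$$
By Cauchy–Schwarz, $\tau(RM^2)\ge u^2$. The first term on the right is therefore at least
$$
(1-u)(1-2u)=\alpha(2\alpha-1)+O(\varepsilon).
$$
That term also equals $1-u-2\tau(RC)$, which is at least $\alpha-2\|C\|_\tau-O(\varepsilon)$. ∎

So the third moment is bounded away from zero when $\alpha>1/2$. By the following lemma, the same holds for every $\alpha$ when $m$ is much smaller than $\log q$.

**Lemma 5.** If the family has an anchored frame, then $\|C\|_\tau^2\le 2m/\log q+O(\eta)$.

*Proof.* See Appendix A. ∎

### 5.3 A Positive Third Moment Forces Large Dimension

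**Lemma 6.** Let $r\ge3$ and let $2^r$ divide $d$. There is a family with $q$ references and at most $50\cdot16^rq^2$ members with the following property. If $\tau(A_P^3)\ge\kappa>0$ for all members of its anchored frames, and $\eta\le c\kappa$, then $m\ge\kappa^22^{r-13}$.

*Proof.* **The family.** For $u=(a,b)\in\mathbb F_2^r\times\mathbb F_2^r$, let $S_u$ be the Pauli matrix $e_x\mapsto(-1)^{b\cdot x}e_{x+a}$, tensored with an identity so that it acts on $\mathbb R^{4d}$. It is traceless for $u\ne0$, and it is a symmetric involution when $a\cdot b=0$. Put
$$
\mathcal U=\{u\ne0:a\cdot b=0\},\qquad |\mathcal U|=2^{2r-1}+2^{r-1}-1\ge4^r/2 .
$$
For $v=(a',b')$ we have $S_uS_v=\chi(u,v)S_vS_u$, where $\chi(u,v)=(-1)^{a\cdot b'+a'\cdot b}$. The full matrix $\chi$ is a Hadamard matrix of spectral norm $2^r$. Hence, for any vectors $x_u,y_v$ of length at most $\rho$,
$$
\Big|\sum_{u,v\in\mathcal U}\chi(u,v)\langle x_u,y_v\rangle\Big|\le2^r|\mathcal U|\rho^2. \tag{6}
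$$
Taking $x_u=y_v=1$ and using $r\ge3$ shows that at least $|\mathcal U|^2/3$ ordered pairs are distinct and commute.

Every traceless symmetric involution on $\mathbb R^{4d}$ equals $P_1+P_2-P_3-P_4$ for some frame with sum $I$. Choose such a frame for each $S_u$ with $u\in\mathcal U$, and for $(S_u+S_v)/\sqrt2$ for each anticommuting pair. For each distinct commuting pair, take the frame of its four joint eigenspaces. These have dimension $d$, because $S_u$, $S_v$ and $S_uS_v$ are traceless.

Adjoin to every frame the same $q$ references, orthogonal to $\mathbb R^{4d}$, and refine. There are at most $16^r$ frames, each contributing at most $2(q+4)^2\le50q^2$ members.

Let $T_u=A_{P_1}+A_{P_2}-A_{P_3}-A_{P_4}$, computed from the frame of $S_u$. The matrix $M$ cancels, so $\|T_u\|_F^2\le16m$. Set $g(u,v)=\|\{T_u,T_v\}\|_\tau^2$.

**Anticommuting pairs.** For each four-member frame above, (3) and (4) give
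$$
(A_{P_1}+A_{P_2}-A_{P_3}-A_{P_4})^2\approx4C+\sum_iB_{P_i}.
$$
All these frames have the same sum. By Lemma 2 and (3), the right side is therefore the same for all of them up to $O(\eta)$. The signed sum belonging to $(S_u+S_v)/\sqrt2$ is $\approx(T_u+T_v)/\sqrt2$, again by Lemma 2. Thus $\frac12(T_u+T_v)^2\approx T_u^2\approx T_v^2$, which gives $g(u,v)=O(\eta^2)$.

**Distinct commuting pairs.** Let $A_1,\dots,A_4$ correspond to the joint eigenspaces, suitably ordered. By Lemma 2,
$$
T_u\approx A_1+A_2-A_3-A_4,\qquad T_v\approx A_1-A_2+A_3-A_4 .
$$
By (4), $\{T_u,T_v\}\approx2(A_1^2-A_2^2-A_3^2+A_4^2)$, and hence
$$
\tau(A_1\{T_u,T_v\})=2\tau(A_1^3)+O(\eta)\ge2\kappa-O(\eta).
$$
Since $\|A_1\|_\tau^2\le2$, we obtain $g(u,v)\ge\kappa^2$ if $c$ is small.

**Comparison.** The diagonal terms are nonnegative, so for small $c$ the two cases yield
$$
\sum_{u,v\in\mathcal U}\chi(u,v)g(u,v)\ge\kappa^2|\mathcal U|^2/4. \tag{7}
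$$
On the other hand,
$$
m\,g(u,v)=2\operatorname{tr}(T_u^2T_v^2)+2\operatorname{tr}(T_uT_vT_uT_v).
$$
The first trace is the inner product of $T_u^2$ and $T_v^2$. The second is the inner product of the four-index arrays $\big((T_u)_{ij}(T_u)_{kl}\big)$ and $\big((T_v)_{jk}(T_v)_{li}\big)$. All four objects have Euclidean length at most $16m$. By (6), the left side of (7) is at most $2^{r+10}|\mathcal U|m$. Since $|\mathcal U|\ge4^r/2$, the lemma follows. ∎

### 5.4 Proof of Theorem 1

**Upper bounds.** First apply Lemma 1 with accuracy $\varepsilon/6$. Then replace each subspace by the direct sum of $k=\lceil3/\varepsilon\rceil$ copies of itself. Finally add a common orthogonal subspace to reach dimension $m=\lceil kd/\alpha\rceil$. The last two steps multiply separations by $kd/m\in[(1-\varepsilon/3)\alpha,\alpha]$. This gives $m^*=O(d)$ and $n^*=O(\max\{d,\log L\})$, with constants depending on $\alpha,\varepsilon$. Theorem 2 supplies the remaining upper bounds.

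**Padding.** It suffices to prove the lower bounds for $m^*$ with $\varepsilon=\varepsilon_0$. Suppose $8\le2^r\le\gamma d$ with $\gamma<1$. Take the family of Lemma 6 with subspace dimension $d'=2^r\lfloor d/2^r\rfloor$, and add to every member a common orthogonal subspace of dimension $d-d'$. A compression of the padded family is a compression of the original one with ratio
$$
\alpha'=\alpha d'/d\ge(1-\gamma)\alpha .
$$
We apply the lemmas with $\alpha'$ in place of $\alpha$.

**Lower bound for $\alpha>1/2$.** Fix $\alpha_1\in(1/2,\alpha)$ and put $\kappa=\alpha_1(2\alpha_1-1)/2$. By (5), we can choose $\varepsilon_0$ so that the hypotheses of Lemma 6 hold whenever $\alpha'\ge\alpha_1$. Set $q=\lceil\varepsilon_0^{-4}\rceil$, and choose $\gamma>0$ with $(1-\gamma)\alpha\ge\alpha_1$ and $50\gamma^4q^2\le1$.

If $\gamma d\ge8$, take $2^r\in(\gamma d/2,\gamma d]$. The family has at most $d^4\le L$ members and forces $m\ge2^{-14}\kappa^2\gamma d$. If $\gamma d<8$, the bound $m\ge1$ suffices.

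**Lower bound for $\alpha\le1/2$.** Choose $\varepsilon_0$ small in terms of $\alpha$, and put $K=\min\{d,\log L\}$. As before, we may assume that $K$ exceeds a constant depending on $\alpha$. Take $2^r\in(K/4,K/2]$ and $q=\lfloor L^{1/4}\rfloor$. Then $q\ge\varepsilon_0^{-4}$, $\alpha'\ge\alpha/2$, and the family has at most $L$ members.

If $\|C\|_\tau\ge\alpha/8$, Lemma 5 gives $m\ge c\alpha^2\log L$. Otherwise (5) gives $\tau(A_P^3)\ge\alpha/4-O(\eta)\ge\alpha/8$, and Lemma 6 gives $m\ge c\alpha^2K$. ∎

## 6 An Application: No Computable Bound Above the Threshold

### 6.1 Quantum Colorings

Consider a finite graph with a rational probability distribution $\pi$ on its edges. A *quantum 3-coloring of dimension $k$* assigns to each vertex $v$ orthogonal projections $E_{v,1},E_{v,2},E_{v,3}$ on $\mathbb C^k$ with sum $I$. Its *defect* is
$$
\sum_{uv}\pi(uv)\sum_{a=1}^3\frac{\operatorname{tr}(E_{u,a}E_{v,a})}k .
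$$

**Lemma 7** (Culf and Mastel, 2025, Theorem 4.14 and its corollary for the assignment algebra). There is a rational $s>0$ such that no algorithm distinguishes weighted graphs having quantum 3-colorings of arbitrarily small defect from those whose quantum 3-colorings all have defect at least $s$.

We will recover a coloring of dimension $O(m)$ from a compression. This requires one more property of the matrices $B_P$ of Section 5.2.

**Lemma 8.** If $P_1,\dots,P_q$ are distinct non-reference members of an anchored frame, then $\frac1q\sum_i\|MB_{P_i}\|_\tau^2=O(\eta^{1/4})$.

*Proof.* See Appendix B. ∎

### 6.2 Proof of Theorem 3

Fix $\alpha>1/2$ and a small $\varepsilon$. Put $\kappa=\alpha(2\alpha-1)/2$, $q=\lceil\varepsilon^{-4}\rceil$ and $\zeta=\eta^{1/16}$.

**The family.** Suppose a graph has a coloring of defect at most $\varepsilon$. Take the direct sum of its three cyclic relabelings and regard the space as real. This gives projections $P_{v,a}$ of a common even rank $d$ on $\mathbb R^{3d}$. The numbers $\omega_{uv}=\sum_a\operatorname{tr}(P_{u,a}P_{v,a})/d$ have $\pi$-mean at most $3\varepsilon$.

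For each edge $uv$ and color $a$, choose a $d$-dimensional subspace $\tilde P_{uv,a}$ of $\ker P_{u,a}$ containing the range of $(I-P_{u,a})P_{v,a}$. Then
$$
\Delta(\tilde P_{uv,a},P_{v,a})=\operatorname{tr}(P_{u,a}P_{v,a})/d\le\omega_{uv}. \tag{8}
$$

Take $q$ mutually orthogonal copies of this configuration, and $q$ references orthogonal to them. For each $v$, the $3q$ copies of its three projections form a frame. Each copy of each pair $(P_{u,a},\tilde P_{uv,a})$ also forms a frame. Adjoin the references to all these frames and refine them.

The size of the resulting family is bounded by a number $L$ computable from the graph, independently of $d$. Let $Q$ be a compression of this family with values of rank $m$.

**A good copy.** Within a copy, call an edge $uv$ *good* if $\omega_{uv}\le\zeta^2$ and $\|MB_P\|_\tau\le\zeta$ for the six projections $P$ at its endpoints. By Lemma 8 and Markov's inequality, in some copy the other edges have total weight $O(\zeta^2)$. Fix that copy, and call the endpoints of good edges good vertices.

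Consider two different colors at a good vertex, or the same color at the two ends of a good edge. Denote the corresponding matrices by $(A,B)$ and $(A',B')$, and write $\simeq$ for equality up to $O(\zeta)$ in $\|\cdot\|_\tau$. By (1), (4) and (8), $\{A,A'\}\simeq0$. Together with (4), this shows that $B=A^2-C$ commutes with both $A$ and $A'$ up to $O(\zeta)$.

Since $MB\simeq0$, identity (3) now gives
$$
B^2\simeq AB,\qquad B'B\simeq A'B,\qquad CB\simeq0 .
$$
It follows that
$$
B^2=(A^2-C)B\simeq A^2B\simeq B^3,\qquad 0\simeq\{A,A'\}B\simeq2A'B^2\simeq2B'B^2 .
$$
In particular $\|B'B\|_\tau^2=\tau(B'B^2B')=O(\zeta)$.

Put $R_{v,a}=B_{P_{v,a}}^2$. At good vertices the following statements therefore hold up to $O(\sqrt\zeta)$ in $\|\cdot\|_\tau$:

1. Each $R_{v,a}$ equals its square.
2. $R_{v,a}R_{v,b}=0$ for $a\ne b$, and $R_{u,a}R_{v,a}=0$ on good edges.
3. $\sum_aR_{v,a}=\big(\sum_aB_{P_{v,a}}\big)^2$. This matrix is independent of $v$, by Lemma 2 and (3).

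**The common support.** Let $\Omega=\sum_aR_{v_0,a}$ for one good vertex $v_0$, and let $\Pi$ be its spectral projection for $[1/2,\infty)$. Then
$$
\|\Pi-\Omega\|_\tau\le2\|\Omega^2-\Omega\|_\tau=O(\sqrt\zeta).
$$

By Lemma 4, $\tau(AB)=\tau(A^3)-\tau(AC)\ge\kappa$ for small $\varepsilon$, so $\tau(B^2)\ge\kappa^2/2$. Also $\tau(|B|)\le\tau(A^2)+\tau(C)\le3$. Hölder's inequality gives
$$
\|B^2\|_\tau^2=\tau(B^4)\ge\tau(B^2)^3/\tau(|B|)^2\ge\kappa^6/72 .
$$
The summands of $\Omega$ are positive semidefinite, so $\|\Omega\|_\tau^2\ge\kappa^6/72$ too. For small $\varepsilon$ we conclude that $\kappa^6/100\le\tau(\Pi)\le c_1$.

**Rounding.** For a good vertex put $H_v=\Pi(R_{v,1}-R_{v,2})\Pi$. Statements 1–3 give $H_v=R_{v,1}-R_{v,2}$ and $H_v^3=H_v$ up to $O(\sqrt\zeta)$. Round the eigenvalues of $H_v$ to the nearest of $-1,0,1$ to obtain $\tilde H_v$. An eigenvalue $x$ moves by at most $4|x^3-x|$, so the total change is $O(\sqrt\zeta)$. The projections
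$$
E_{v,1}=\tfrac12(\tilde H_v^2+\tilde H_v),\qquad E_{v,2}=\tfrac12(\tilde H_v^2-\tilde H_v),\qquad E_{v,3}=\Pi-\tilde H_v^2
$$
sum to $\Pi$ and lie within $O(\sqrt\zeta)$ of the corresponding $R_{v,a}$.

Color the remaining vertices arbitrarily. We obtain a coloring on the range of $\Pi$, of dimension at most $c_1m$. On a good edge,
$$
\frac{\operatorname{tr}(E_{u,a}E_{v,a})}{\operatorname{tr}\Pi}=\frac{\|E_{u,a}E_{v,a}\|_\tau^2}{\tau(\Pi)}=O(\zeta/\kappa^6).
$$
The defect is thus $O(\zeta/\kappa^6+\zeta^2)$, which is below $s$ once $\varepsilon$ is small in terms of $\alpha$.

**The contradiction.** Suppose $m^*(d,L)\le f(L)$ with $f$ computable. Then every graph of the first kind in Lemma 7 has a coloring of defect below $s$ and dimension at most $c_1f(L)$. No graph of the second kind has one. The existence of such a coloring is a first-order statement over the reals, so it is decidable by Tarski's theorem. This contradicts Lemma 7. ∎

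## 7 Conclusion

The dimension barrier $d$ can be removed exactly when one gives up at least half of the separation. Up to the threshold, ambient dimension $O(\log L)$ suffices. Beyond it, a positive third moment forces every compression of a suitable family to retain part of the algebra of the original projections.

Two quantitative questions are not settled here. One is the optimal dependence on $\varepsilon$ in Theorem 2. The other is the order of the ambient dimension $n^*$ when $d$ is much smaller than $\log L$, where Theorem 1 determines only $m^*$.

## Appendix A: Proof of Lemma 5

Choose a reference $Z$ uniformly at random and set $X=A_Z$, so that $\mathbb EX^2=C$. Observe $Y=Q(Z)+\sigma G$, where $G$ has independent standard Gaussian entries and $\sigma^2=2m/\log q$. Let $p_j=\mathbb P(Z=Z_j\mid Y)$.

Let $\ell_j$ be the density of $Q(Z_j)+\sigma G$ with respect to the law of $\sigma G$, and let $\mathbb E_0$ denote expectation under the latter law. Then $p_j=\ell_j/\sum_i\ell_i$ and $\mathbb E_0\ell_j^2=e^{m/\sigma^2}=\sqrt q$. Therefore
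$$
\mathbb E\sum_jp_j^2=\frac1q\,\mathbb E_0\frac{\sum_j\ell_j^2}{\sum_j\ell_j}\le\frac1q\,\mathbb E_0\Big(\sum_j\ell_j^2\Big)^{1/2}\le q^{-1/4}\le\varepsilon .
$$
By Lemma 2, the matrix $\hat X=\mathbb E[X\mid Y]=\sum_j(p_j-1/q)Q(Z_j)$ satisfies $\mathbb E\|\hat X\|_\tau^2\le5\varepsilon$.

Put $D=X-\hat X$, and let $K_{ij,kl}=\mathbb E\,D_{ij}D_{kl}$ be the covariance matrix of its entries. Conditional expectation minimizes the mean squared error for every linear functional of $X$. Comparing $\hat X$ with the estimator $Y-M$ gives $K\preceq\sigma^2I$. Comparing it with $0$ gives $\operatorname{tr}K\le\operatorname{tr}C\le m$. For an independent copy $(X',D')$ of $(X,D)$, Cauchy–Schwarz yields
$$
|\mathbb E\,\tau(DD'DD')|=\frac1m\Big|\sum_{i,j,k,l}K_{ij,kl}K_{jk,li}\Big|\le\frac{\|K\|_F^2}m\le\sigma^2 .
$$
Replacing $D,D'$ by $X,X'$ changes the left side by $O(\mathbb E\|\hat X\|_\tau)=O(\eta)$.

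Finally, (4) gives $\{X,X'\}\approx0$ except with probability $1/q$. Hence
$$
\mathbb E\,\tau(XX'XX')=-\mathbb E\,\tau(X^2X'^2)+O(\eta)=-\|C\|_\tau^2+O(\eta).
$$
Combining these estimates gives $\|C\|_\tau^2\le\sigma^2+O(\eta)$. ∎

## Appendix B: Proof of Lemma 8

Write $A=A_{P_i}$ and $B=B_{P_i}$, and let $\mathbb E$ denote the average over $i$. Lemma 2 gives $\|\mathbb EA\|_\tau^2\le2/q+4\varepsilon$. By (3), $\mathbb EB\approx0$.

For $i\ne j$, (4) gives $A_{P_i}^3A_{P_j}\approx-A_{P_j}A_{P_i}^3$. Multiplying by $A_{P_j}^2$ and taking traces shows that $\tau(A_{P_i}^3A_{P_j}^3)=O(\eta)$. Averaging over $i,j$ yields $\|\mathbb EA^3\|_\tau=O(\eta^{1/2})$.

Next, (3) and $[A,C]\approx0$ give
$$
\tau(CB^2)=\tau(CBA^2)-\tau(C^2B)=\tau\big((C-2CM)A^3\big)-\tau(C^2B)+O(\eta).
$$
Thus $\mathbb E\,\tau(CB^2)=O(\eta^{1/2})$.

We may assume $t=\eta^{1/4}\le1/2$. Let $F$ be the spectral projection of $M$ for $(1-t,1]$. Then
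$$
M^2\preceq C/t+F,\qquad\tau(F)\le2,\qquad\tau(FC)\le t .
$$
Moreover, $B^2\preceq2A^4+2C^2\preceq2A^2+2C=2B+4C$. Therefore
$$
\mathbb E\|MB\|_\tau^2\le\frac1t\,\mathbb E\,\tau(CB^2)+2\tau(F\,\mathbb EB)+4t=O(\eta^{1/4}).\qquad∎
$$
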